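# Distribution-Free Stability of Polynomial Chaos Surrogates with Two or More Parameters: An Exact S-Variable Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Policy optimization on a polynomial chaos surrogate requires a feedback gain that stabilizes the surrogate, and a gain that stabilizes the uncertain plant may fail to do so. This paper determines which gains stabilize the total-degree surrogates uniformly over all orders and all distributions on a given compact parameter domain. For two or more parameters, which may be dependent, these are exactly the gains certified by an S-variable linear matrix inequality (LMI) of some finite degree. In the same setting, a frequency-wise LMI describes the closure of the set of all surrogate eigenvalues, and any single order $N\ge 8n_x^3$ fills this set densely, where $n_x$ is the state dimension. For certified gains and analytic parameter dependence, the error in the linear quadratic regulator (LQR) cost decays exponentially in $N$, uniformly over distributions and without a small-uncertainty assumption. An example shows that the certificate is not necessary for one parameter or for independent parameters.

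## I. Introduction

Polynomial chaos theory (PCT) replaces a linear system with random parameters by a larger deterministic system, on which controllers can be designed [2], [3]. Cui and Braatz [1] recently showed how to minimize the LQR cost of this surrogate by gradient descent. The iteration must start from a gain that stabilizes the surrogate. Their analysis guarantees such stability when the uncertainty is small. Their first numerical study instead starts from an S-variable design, a worst-case method that uses neither the distribution nor the surrogate. This raises two questions: why should such a gain stabilize the surrogate, and which other gains do so whatever the distribution and the order?

Stability of the plant is not enough. Sonday *et al.* [4] located the surrogate eigenvalues in the convex hull of the numerical ranges of the plant matrices, a set that can meet the right half-plane for a stable plant. Pulch and Augustin [5] exhibited a stable plant whose surrogates are unstable at all computed orders, and restored stability by a parameter-dependent change of coordinates. These works give sufficient conditions for stability, as does the common Lyapunov matrix used in [1, Lemma 16].

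The S-variable approach [6], [7] combines a parameter-dependent Lyapunov matrix with a constant slack matrix. Including higher derivatives of the state gives a hierarchy of such LMIs [8], closely related to positive polynomial multipliers [9]. For robust stability of the plant, these tests are conservative.

This paper shows that, with two or more parameters, the hierarchy is lossless for distribution-free stability of the surrogate. There are three contributions.

- A region $\Lambda(K)$ containing all surrogate eigenvalues is identified. It refines the region of [4]. For two or more parameters, it is the smallest closed region with this property, even among distributions close to a nominal one (Theorems 1 and 2).
- For two or more parameters, distribution-free stability is proved equivalent to feasibility of an S-variable LMI of finite degree (Theorem 3).
- For S-variable gains and analytic plants, the cost error decays exponentially, uniformly over distributions (Theorem 4). This strengthens the $O(N^{-p})$ bound of [1, Theorem 2], which concerns one uniform parameter and small uncertainty.

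Sufficiency follows from the sectoriality argument familiar for block Toeplitz matrices [12]. Necessity starts with a separation argument, as in the theorems showing that scaled robustness tests are exact for operator-valued perturbations [10], [11]. The main new step is to reproduce the resulting perturbation inside an actual surrogate by choosing only a scalar density (Lemma 2). The line arrangements used for this come from interpolation theory [13] and from star configurations in algebraic geometry [14]. The constructed densities depend on the order, so necessity makes no claim about a prescribed distribution such as the uniform one.

Section II formulates the problem. Section III determines the eigenvalue region, and Section IV treats stabilizing gains and the cost. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notations

For a square matrix $X$, $\mathrm{He}\{X\}=X+X^*$, $\sigma(X)$ is the spectrum, and $\alpha(X)=\max\operatorname{Re}\sigma(X)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathrm i$ is the imaginary unit. $\Pi_N$ is the space of real polynomials of total degree at most $N$ in $\xi\in\mathbb R^{n_\xi}$. A *polynomial vector* has entries whose real and imaginary parts lie in $\Pi_N$.

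### B. The Polynomial Chaos Surrogate

Consider $\dot x=A(\xi)x+B(\xi)u$, with $x\in\mathbb R^{n_x}$ and $\xi\in\Xi$. Under $u=-Kx$, the closed-loop matrix is $A_c(K,\xi)=A(\xi)-B(\xi)K$. The following assumption is in force throughout.

**Assumption 1.** The set $\Xi\subset\mathbb R^{n_\xi}$ is nonempty, compact, and equal to the closure of its interior. The real matrices $A$ and $B$ are continuous on $\Xi$.

Measures carry the weak topology. Let $\mathcal M$ be the set of probability measures with support $\Xi$. Let $\mathcal M_0\subset\mathcal M$ consist of those whose density is a polynomial that is strictly positive on $\Xi$. Every probability measure on $\Xi$ is a limit of elements of $\mathcal M_0$: approximate it by finitely many interior atoms, replace these by continuous bumps, add a small constant, and apply the Weierstrass theorem.

For $\mu\in\mathcal M$, let the vector $\phi_N$ list a $\mu$-orthonormal basis of $\Pi_N$, starting with $1$. As in [1], the surrogate is $\dot z=\mathcal A^\mu_{N,c}(K)z$, where

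$$
\mathcal A^\mu_{N,c}(K)=\mathbb E_\mu\big[\phi_N\phi_N^\top\otimes A_c(K,\xi)\big].
$$

Equivalently, $\hat x=(\phi_N^\top\otimes I)z$ satisfies

$$
\mathbb E_\mu\big[p^*(\partial_t\hat x-A_c\hat x)\big]=0\quad\text{for every polynomial vector }p. \tag{1}
$$

The gains for which $\mathcal A^\mu_{N,c}(K)$ is Hurwitz form the set $\hat{\mathcal S}^\mu_N$. Given $Q,R\succ0$ and $x(0)\sim\mathcal N(0,I)$ independent of $\xi$, the LQR cost is

$$
\mathcal J^\mu(K)=\mathbb E\int_0^\infty x^\top(Q+K^\top RK)x\,dt .
$$

The surrogate cost $\hat{\mathcal J}^\mu_N(K)$ is the same expression with $\hat x$ in place of $x$, where $\hat x(0)=x(0)$.

For any basis $b$ of $\Pi_N$, the surrogate matrix is similar to

$$
\Big(\int bb^\top\otimes I\,d\mu\Big)^{-1}\int bb^\top\otimes A_c(K,\xi)\,d\mu. \tag{2}
$$

Expression (2) is defined for every finite positive measure with an invertible Gram matrix. It is invariant under scaling of $\mu$ and jointly continuous in $(\mu,K)$.

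### C. Distribution-Free Stability and S-Variable Gains

**Definition 1.** A gain $K$ is *distribution-free stabilizing* if there are $c,\gamma>0$ such that

$$
\big\|e^{t\mathcal A^\mu_{N,c}(K)}\big\|\le ce^{-\gamma t}\qquad\text{for all }t\ge0,\ N\ge0,\ \mu\in\mathcal M .
$$

For $k\ge1$, define the $kn_x\times(k+1)n_x$ matrices

$$
L_0=[I_{kn_x}\ \ 0],\qquad L_1=[0\ \ I_{kn_x}],\qquad T(\xi)=(I_k\otimes A_c(K,\xi))L_0-L_1 .
$$

Along a closed-loop trajectory, $T(\xi)$ annihilates $(x,\dot x,\dots,x^{(k)})$.

**Definition 2.** A gain $K$ is an *S-variable gain of degree $k$* if there is a constant real matrix $F$ such that, for every $\xi\in\Xi$, some $P(\xi)\succ0$ satisfies

$$
\mathrm{He}\{L_0^\top P(\xi)L_1+FT(\xi)\}\prec0. \tag{3}
$$

Since (3) is strict and convex in $P$, a partition of unity makes $P(\xi)$ continuous. For $k=1$, (3) is the usual S-variable LMI. It holds whenever it holds, with one $F$, at the vertices of a polytope containing all $A_c(K,\xi)$.

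A common Lyapunov matrix $P$ gives (3) with $k=1$ and $F=[P\ \ \delta I]^\top$ for small $\delta>0$. The gains covered by [1, Theorem 2] are therefore S-variable gains. The problem is to relate Definitions 1 and 2.

## III. Eigenvalues of the Surrogate Model

### A. Multipliers and Frames

A matrix $Z\in\mathbb C^{n_x\times n_x}$ is a *multiplier at $s\in\mathbb C$* if

$$
\mathrm{He}\{Z(sI-A_c(K,\xi))\}\succ0\qquad\text{for all }\xi\in\Xi. \tag{4}
$$

Define

$$
\Lambda(K)=\{s:\text{there is no multiplier at }s\},\qquad \bar\alpha(K)=\max\operatorname{Re}\Lambda(K).
$$

The set $\Lambda(K)$ contains the eigenvalues of every $A_c(K,\xi)$. Scalar multipliers show that it lies in the convex hull of the numerical ranges, which is the region of [4]. Since (4) is an open condition, the set

$$
\mathcal G_h=\{(K,s):\|K\|\le h,\ s\in\Lambda(K)\}
$$

is compact for every $h>0$.

A *frame of size $(r,m)$* is a list $\mathcal F=(a_l,w_l)_{l=1}^m$ with $a_l\in\Xi$, $w_l\in\mathbb R^r$, and $\sum_l w_lw_l^\top=I_r$. The points may repeat. Its matrix is

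$$
A_{\mathcal F}(K)=\sum_{l=1}^m w_lw_l^\top\otimes A_c(K,a_l).
$$

The first lemma shows that frames are dual to multipliers.

**Lemma 1.** Every eigenvalue of every $A_{\mathcal F}(K)$ lies in $\Lambda(K)$. Conversely, each $s\in\Lambda(K)$ is an eigenvalue of some $A_{\mathcal F}(K)$ with $r\le2n_x$ and $m\le4n_x^2+2$.

*Proof.* Write $M(\xi)=sI-A_c(K,\xi)$. By vectorization, $s\in\sigma(A_{\mathcal F}(K))$ means that some nonzero $U\in\mathbb C^{n_x\times r}$ satisfies

$$
\sum_l M(a_l)Uw_lw_l^\top=0. \tag{5}
$$

Multiply by $Z$ on the left and $U^*$ on the right, and take the trace. This gives $\sum_l v_l^*ZM(a_l)v_l=0$, where the vectors $v_l=Uw_l$ are not all zero. Hence no $Z$ satisfies (4).

Conversely, let $s\in\Lambda(K)$, and consider the compact set $\{M(\xi)vv^*:\xi\in\Xi,\ \|v\|=1\}$ in $\mathbb C^{n_x\times n_x}$. Its convex hull contains $0$, since a strictly separating functional $\operatorname{Re}\operatorname{Tr}(Z\,\cdot)$ would give a multiplier. Carathéodory's theorem provides at most $2n_x^2+1$ pairs $(a_l,v_l)$, with $v_l\ne0$, such that $\sum_lM(a_l)v_lv_l^*=0$. Append the pairs $(a_l,\mathrm iv_l)$. The enlarged list, of length $m\le4n_x^2+2$, satisfies

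$$
\sum_lM(a_l)v_lv_l^*=0,\qquad \sum_lM(a_l)v_lv_l^\top=0. \tag{6}
$$

The real and imaginary parts of the rows of $[v_1\ \cdots\ v_m]$ span a subspace of $\mathbb R^m$ of dimension $r\le2n_x$. Let the rows of $[w_1\ \cdots\ w_m]$ be an orthonormal basis of it. Then $\sum_lw_lw_l^\top=I_r$, and $v_l=Uw_l$ for some $U\neq0$. Moreover, $w_l$ is a fixed linear function of $(v_l,\bar v_l)$, so (6) implies (5). ∎

### B. Realization of a Frame by a Density

In a surrogate, the vectors $\phi_N(\xi)$ play the role of the $w_l$, but they cannot be chosen freely. The next lemma shows that two parameters leave enough freedom to imitate any frame. Heavy masses will single out the polynomials that vanish on a chosen set, and light masses will sample those polynomials.

**Lemma 2.** Let $n_\xi\ge2$, and let $\mathcal U$ be a nonempty open set of probability measures on $\Xi$. There is an integer $n_0$, depending only on $\mathcal U$, with the following property. For every frame $\mathcal F$ of size $(r,m)$, all $h,\epsilon>0$, and every $N\ge(r-1)m+n_0$, some $\mu\in\mathcal U\cap\mathcal M_0$ satisfies

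$$
\operatorname{dist}\big(s,\sigma(\mathcal A^\mu_{N,c}(K))\big)<\epsilon
\quad\text{for all }\|K\|\le h,\ s\in\sigma(A_{\mathcal F}(K)).
$$

If $\mathcal U$ contains all probability measures on $\Xi$, one may take $n_0=0$.

*Proof.* With $\Gamma=\sum_lw_lw_l^\top$, the matrix

$$
(\Gamma^{-1}\otimes I)\sum_lw_lw_l^\top\otimes A_c(K,a_l) \tag{7}
$$

equals $A_{\mathcal F}(K)$. Its eigenvalues are continuous in $(a_l,w_l)$, uniformly for $\|K\|\le h$. We may therefore perturb these data slightly and approximate the eigenvalues of (7) instead.

*Step 1: Encode the frame in an arrangement of lines.* Translate so that $0$ is interior to $\Xi$. A bar denotes projection onto the first two coordinates, and all affine functions below depend only on those coordinates. After a perturbation, the $\bar a_l$ are nonzero and pairwise linearly independent, and the entries $w_{l1},\dots,w_{lr}$ of each $w_l$ are nonzero and distinct.

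Choose linear forms $\ell_l\neq0$ and $\ell_l'$ with $\ell_l(a_l)=0$ and $\ell_l'(a_l)=1$. Set

$$
\ell_{jl}=\ell_l+\frac{\delta}{w_{lj}}\,\ell_l'+\beta_{jl},\qquad
f_j=\prod_{l=1}^m\ell_{jl},\qquad q_j=\prod_{i\ne j}f_i .
$$

First take all $\beta_{jl}=0$. For small $\delta>0$, the $rm$ lines $\ell_{jl}=0$ are pairwise nonparallel, and

$$
f_j(a_l)=\frac{\delta}{w_{lj}}\big(d_l+O(\delta)\big),\qquad d_l=\prod_{l'\ne l}\ell_{l'}(a_l)\ne0 .
$$

Thus $\tilde w_l=\delta d_l\,\big(1/f_j(a_l)\big)_{j=1}^r$ tends to $w_l$ as $\delta\to0$.

Fix a small $\delta$. Concurrency of three of the lines is a nontrivial linear equation in the $\beta_{jl}$, so arbitrarily small constants $\beta_{jl}$ avoid all concurrencies. Choose them so small that $\tilde w_l$ stays close to $w_l$ and every intersection of two lines is the projection of an interior point of $\Xi$. Call these intersections *vertices*, and replace $w_l$ by $\tilde w_l$.

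*Step 2: Cut out an $r$-dimensional subspace of $\Pi_N$.* The set $\mathcal U$ contains a measure $\nu_0$ consisting of finitely many interior atoms. Let $n_0$ be their number. Move them slightly so that their projections differ from the $\bar a_l$ and the vertices. If $\mathcal U$ is unrestricted, omit $\nu_0$ and put $n_0=0$.

Choose $N-(r-1)m$ further distinct lines that avoid the $\bar a_l$ and the vertices. Require that each passes through the projection of an interior point, and that together they cover the projected atoms. Let $g$ be the product of their affine equations, and define

$$
\Omega=\Xi\cap\Big(\{g=0\}\cup\bigcup_{i\ne j}\{f_i=f_j=0\}\Big).
$$

Each affine subspace in this union meets the interior of $\Xi$. A polynomial $p\in\Pi_N$ that vanishes on $\Omega$ therefore vanishes on the whole union. It follows that $p=gq$, where $\deg q\le(r-1)m$ and $q$ vanishes on every set $\{f_i=f_j=0\}$. By Lemma 3 in Appendix I, the space $\mathcal V=\{p\in\Pi_N:p|_\Omega=0\}$ has the basis $p_j=gq_j$, $j=1,\dots,r$. By Step 1,

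$$
\big(p_j(a_l)\big)_{j=1}^r=c_lw_l\qquad\text{with }c_l\ne0. \tag{8}
$$

Evaluations at points of $\Omega$ span the annihilator of $\mathcal V$. Evaluations at the atoms of $\nu_0$ are independent, since $N\ge n_0$. Extend them to a basis of the annihilator, given by a finite set $Y\subset\Omega$. Choose a measure $\nu$ on $Y$ that charges every point. If $\nu_0$ was used, choose $\nu\in\mathcal U$ close to $\nu_0$.

*Step 3: Separate the mass scales.* For $\tau>0$, let

$$
\mu_\tau=\nu+\tau^2\sum_l c_l^{-2}\delta_{a_l},
$$

where $\delta_a$ is the unit mass at $a$. For $y\in Y$, choose $u_y\in\Pi_N$ equal to $\nu(\{y\})^{-1/2}$ at $y$ and to zero elsewhere on $Y$. The polynomials $p_j/\tau$ and $u_y$ form a basis $b$ of $\Pi_N$. By (8), every continuous $f$ satisfies

$$
\int f\,bb^\top d\mu_\tau=
\begin{bmatrix}\sum_lf(a_l)w_lw_l^\top&O(\tau)\\ O(\tau)&\operatorname{diag}(f(y))_{y\in Y}+O(\tau^2)\end{bmatrix}.
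$$

As $\tau\to0$, the matrix (2) therefore converges to the direct sum of (7) and the matrices $A_c(K,y)$, $y\in Y$. The convergence is uniform for $\|K\|\le h$. For small $\tau$, the normalization of $\mu_\tau$ lies in $\mathcal U$ and has the required eigenvalues. By continuity of (2), so does every sufficiently close element of $\mathcal M_0$. ∎

### C. The Exact Eigenvalue Region

The two lemmas identify the surrogate eigenvalues at any single large order.

**Theorem 1.** For every $K$, $N$, and $\mu\in\mathcal M$, one has $\sigma(\mathcal A^\mu_{N,c}(K))\subset\Lambda(K)$. If $n_\xi\ge2$, then for each fixed $N\ge8n_x^3$,

$$
\overline{\bigcup_{\mu\in\mathcal M_0}\sigma\big(\mathcal A^\mu_{N,c}(K)\big)}=\Lambda(K),
\qquad
\sup_{\mu\in\mathcal M_0}\alpha\big(\mathcal A^\mu_{N,c}(K)\big)=\bar\alpha(K). \tag{9}
$$

*Proof.* An eigenvector for the eigenvalue $s$ corresponds to a nonzero polynomial vector $v$ with $\mathbb E_\mu[p^*(sI-A_c)v]=0$ for all polynomial vectors $p$. If $Z$ were a multiplier at $s$, the choice $p=Z^*v$ would contradict (4). This proves the inclusion.

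For (9), apply Lemma 2 with $n_0=0$ to the frame from Lemma 1, noting that $(2n_x-1)(4n_x^2+2)<8n_x^3$. ∎

At higher orders, one density near any nominal distribution reproduces the whole region for all bounded gains at once. Let $d^\mu_N(h)$ be the supremum, over $\|K\|\le h$, of the Hausdorff distance between $\sigma(\mathcal A^\mu_{N,c}(K))$ and $\Lambda(K)$.

**Theorem 2.** Let $n_\xi\ge2$.

1. Let $\mathcal U$ be a nonempty open set of probability measures on $\Xi$, and let $h,\epsilon>0$. For every sufficiently large $N$, some $\mu\in\mathcal U\cap\mathcal M_0$ satisfies $d^\mu_N(h)<\epsilon$.
2. For every $\mu$ in a dense $G_\delta$ subset of $\mathcal M$, there are orders $N_j\to\infty$ such that $d^\mu_{N_j}(h)\to0$ for every $h$.

*Proof.* By Theorem 1,

$$
d^\mu_N(h)=\max_{(K,s)\in\mathcal G_h}\operatorname{dist}\big(s,\sigma(\mathcal A^\mu_{N,c}(K))\big),
$$

which is continuous in $\mu$.

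By Lemma 1, the open sets $\{(K,s):\operatorname{dist}(s,\sigma(A_{\mathcal F}(K)))<\epsilon/2\}$ cover $\mathcal G_h$. Take a finite subcover. Padding the vectors $w_l$ with zeros combines the corresponding frames into one frame, whose matrix is the direct sum of theirs. Lemma 2, applied to this frame with tolerance $\epsilon/2$, proves statement 1.

Consequently, each set $\{\mu\in\mathcal M:d_N^\mu(j)<1/j\text{ for some }N\ge j\}$ is open and dense in $\mathcal M$. The space $\mathcal M$ is a $G_\delta$ subset of the compact metrizable space of probability measures on $\Xi$, so it is a Baire space. Intersecting over $j$ proves statement 2. ∎

**Remark 1.** For $\|K\|\le h$, one has $|\alpha(\mathcal A^\mu_{N,c}(K))-\bar\alpha(K)|\le d^\mu_N(h)$. Thus, for $n_\xi\ge2$, the function $\bar\alpha$ is continuous. Any compact set of gains on which $\bar\alpha>0$ is disjoint from $\hat{\mathcal S}^\mu_N$ for suitable densities in statement 1, and from $\hat{\mathcal S}^\mu_{N_j}$ for large $j$ in statement 2. The distributions in statement 2 are not claimed to have densities.

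## IV. Theoretical Analysis of the Stabilizing Gains

### A. Exactness of the S-Variable Condition

The following theorem answers the questions of Section I.

**Theorem 3.** For a gain $K$, consider the following statements.

- (a) $K$ is an S-variable gain of some degree.
- (b) $\bar\alpha(K)<0$.
- (c) $K$ is distribution-free stabilizing.
- (d) For some $N\ge8n_x^3$, $\sup_{\mu\in\mathcal M_0}\alpha(\mathcal A^\mu_{N,c}(K))<0$.

For every $n_\xi$, (a) ⇔ (b) ⇒ (c) ⇒ (d). If $n_\xi\ge2$, all four statements are equivalent.

*Proof.* Let $\Theta_k(s)=(1,s,\dots,s^k)^\top\otimes I_{n_x}$. For $\eta=\Theta_k(s)x$,

$$
L_1\eta=sL_0\eta,\qquad T(\xi)\eta=-\Theta_{k-1}(s)(sI-A_c)x. \tag{10}
$$

*Step 1: (a) implies (b).* Evaluate (3) on $\eta=\Theta_k(s)x$. The term containing $P$ is nonnegative when $\operatorname{Re}s\ge0$. Hence $\Theta_k(s)^*F\Theta_{k-1}(s)$ is a multiplier at every such $s$.

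*Step 2: (b) implies (a).* Lemmas 4 and 5 in Appendix II give $\epsilon>0$ and real matrix polynomials $H$ and $G$ with

$$
\mathrm{He}\{H(\mathrm i\omega)^*G(\mathrm i\omega)(\mathrm i\omega I-A_c(K,\xi))\}\succeq\epsilon(1+\omega^2)^kI \tag{11}
$$

for all $\omega\in\mathbb R$ and $\xi\in\Xi$. Here $H$ is monic of degree $k$, all solutions of $H(d/dt)y=0$ decay, and $\deg G\le k-1$. Collect the coefficients in $\mathbf H=[H_0\ \cdots\ H_k]$ and $\mathbf G=[G_0\ \cdots\ G_{k-1}]$, and put $F=\mathbf H^\top\mathbf G$.

Regard $L_0\eta$ as a state, $\mathbf H\eta$ as an input, and $L_1\eta$ as the state derivative. The state matrix is then the Hurwitz companion matrix of $H$. For this system and a real symmetric $\Phi$, the strict Kalman–Yakubovich–Popov lemma [15] states that the following are equivalent:

- Some real symmetric $P$ satisfies $\mathrm{He}\{L_0^\top PL_1\}+\Phi\prec0$.
- One has $\eta^*\Phi\eta<0$ for every $\eta\neq0$ with $L_0\eta=0$ or with $L_1\eta=\mathrm i\omega L_0\eta$ for some real $\omega$.

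For $\Phi=\mathrm{He}\{FT(\xi)\}$, the second statement follows from (10) and (11). The case $L_0\eta=0$ is obtained by dividing by $\omega^{2k}$ and letting $\omega\to\infty$. Thus (3) holds with a symmetric $P(\xi)$.

Now let $\eta=(y,\dots,y^{(k)})$ for a nonzero solution of $H(d/dt)y=0$. Then $F^\top\eta=0$, so (3) shows that $(L_0\eta)^\top P(\xi)L_0\eta$ decreases strictly to zero. Since $L_0\eta(0)$ is arbitrary, $P(\xi)\succ0$.

*Step 3: (a) implies (c).* Take $P$ continuous, so that the left side of (3) is at most $-\epsilon I$ on $\Xi$ for some $\epsilon>0$. For a surrogate trajectory, set

$$
\eta=(\hat x,\partial_t\hat x,\dots,\partial_t^k\hat x),\qquad V=\mathbb E_\mu[(L_0\eta)^\top PL_0\eta].
$$

Because $F$ is constant, $F^\top\eta$ is a polynomial vector. Equation (1) and its time derivatives give $\mathbb E_\mu[\eta^\top FT\eta]=0$. Hence

$$
\dot V\le-\epsilon\,\mathbb E_\mu\|\eta\|^2\le-\frac{\epsilon}{\max_\Xi\|P\|}\,V .
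$$

The surrogate matrix is an orthogonal compression of multiplication by $A_c$, so its norm is at most $\max_\Xi\|A_c\|$. Therefore $c_1\|z\|^2\le V\le c_2\|z\|^2$, with positive constants independent of $N$ and $\mu$. This proves (c).

*Step 4: Conclude.* Clearly (c) implies (d). For $n_\xi\ge2$, (d) implies (b) by (9). ∎

**Remark 2.** An S-variable gain is thus a valid initial gain for the algorithm of [1], at every order and for every distribution. Synthesis LMIs are often written for $A_c^\top$. They give the same conclusion, because the surrogate of $A_c^\top$ is the transpose of the surrogate of $A_c$.

### B. Convergence of the Surrogate Cost

For these gains, the surrogate is also accurate uniformly over distributions.

**Theorem 4.** Let $n_\xi\geq 1$, let $A$ and $B$ be analytic near $\Xi$, and let $K$ be an S-variable gain. There are $C>0$ and $\rho>1$ such that

$$
|\hat{\mathcal J}^\mu_N(K)-\mathcal J^\mu(K)|\le C\rho^{-2N}\qquad\text{for all }N\ge0,\ \mu\in\mathcal M .
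$$

For $\Xi=[-1,1]$, one may take any $\rho$ such that $A_c(K,\cdot)$ is holomorphic and Hurwitz on the closed elliptical region with foci $\pm1$ and semiaxis sum $\rho$.

*Proof.* Below, $C$ denotes constants independent of $N$, $\mu$, and $\omega$.

*Step 1: Uniform bounds.* By Theorem 3(b), $A_c$ is Hurwitz on $\Xi$. It is therefore holomorphic and Hurwitz on the closure of a bounded complex neighborhood $\mathcal O$ of $\Xi$. With $M=\mathrm i\omega I-A_c$, this and Theorem 3(c) give

$$
\sup_{\mathcal O}\|M^{-1}\|+\big\|(\mathrm i\omega I-\mathcal A^\mu_{N,c})^{-1}\big\|\le\frac C{1+|\omega|}. \tag{12}
$$

A function holomorphic near a compact subset of $\mathbb R^{n_\xi}$ is approximated there by polynomials at a geometric rate [16]. Let $e_N(f)$ be the best uniform error on $\Xi$ in degree $N$. The closed, convex, symmetric sets $\{f:e_N(f)\le j(1+1/j)^{-N}\text{ for all }N\}$, $j\geq1$, thus cover $H^\infty(\mathcal O)$. By Baire's theorem, one of them contains a ball about zero, so

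$$
e_N(f)\le C\rho^{-N}\sup_{\mathcal O}|f| \tag{13}
$$

for some $\rho>1$. For an interval and an ellipse, (13) is Bernstein's classical estimate.

*Step 2: State error.* Fix a unit initial state $x_0$. Let $X=M^{-1}x_0$ and $\hat X$ be the Fourier transforms of the two trajectories, and set $E=X-\hat X$. By (1), $\mathbb E_\mu[p^*ME]=0$ for every polynomial vector $p$. Hence $\hat X-p$ solves the Galerkin equations with right side $M(X-p)$. By (12) and (13),

$$
\|E\|_{L^2(\mu)}\le C\inf_p\|X-p\|_{L^2(\mu)}\le\frac{C\rho^{-N}}{1+|\omega|}.
$$

*Step 3: Cost error.* We use the Aubin–Nitsche duality argument. Let $W=Q+K^\top RK$ and $\psi=(-\mathrm i\omega I-A_c^\top)^{-1}WX$. This function is holomorphic on $\mathcal O$ and bounded there by $C/(1+\omega^2)$. For every polynomial vector $p$,

$$
\mathbb E_\mu[X^*WX-\hat X^*W\hat X]=2\operatorname{Re}\mathbb E_\mu[(\psi-p)^*ME]-\mathbb E_\mu[E^*WE].
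$$

Choosing $p$ by (13) bounds the modulus of the right side by $C\rho^{-2N}/(1+\omega^2)$. Integrate over $\omega$, apply Plancherel's theorem, and sum over an orthonormal basis of initial states. ∎

## V. Illustrative Examples

### A. Uncertainty Entering Through One Function

Suppose that $\Xi$ is connected and $A_c=A_0+f(\xi)A_1$ with $f$ scalar. Every frame matrix has the form $I\otimes A_0+X\otimes A_1$, where $X$ is symmetric with spectrum in the interval $f(\Xi)$. Diagonalizing $X$ and using Lemma 1 gives $\Lambda(K)=\bigcup_\xi\sigma(A_c(K,\xi))$.

Every robustly stabilizing gain is then distribution-free stabilizing. Both numerical examples of [1] have this form, with $f=\xi^3$ and $f=(\xi/5+1)^4$, so their surrogates cannot lose stability.

### B. Two Affine Parameters

Let $\Xi=[-1,1]^2$, $B=I$, $\kappa>0$, and

$$
A(\xi)=-I+\kappa\begin{bmatrix}0&\xi_1&0\\ \xi_2&0&\xi_1\\ 0&-\xi_2&0\end{bmatrix}.
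$$

The bracketed matrix is a classical nilpotent pencil, so all plant eigenvalues equal $-1$. For a frame, let $X_i=\sum_l(a_l)_i\,w_lw_l^\top$. Block elimination shows that $s\neq-1$ is an eigenvalue of $A_{\mathcal F}(0)$ exactly when

$$
(s+1)^2\in\kappa^2\,\sigma(X_2X_1-X_1X_2).
$$

This commutator is skew-symmetric. Its norm is at most $1$, because $S=X_1+\mathrm iX_2$ has norm at most $\sqrt2$ and $S^*S-SS^*=2\mathrm i(X_1X_2-X_2X_1)$.

For $t\in[0,1]$, place the rank-one weights

$$
\frac14\left(I+\frac1{\sqrt2}\begin{bmatrix}\varepsilon_1&\varepsilon_2\\ \varepsilon_2&-\varepsilon_1\end{bmatrix}\right)
$$

at the four points $t(\varepsilon_1,\varepsilon_2)$, $\varepsilon_i=\pm1$. The commutator then has eigenvalues $\pm\mathrm it^2$. Therefore

$$
\Lambda(0)=\{-1+\kappa t\,e^{\pm\mathrm i\pi/4}:-1\le t\le1\},\qquad \bar\alpha(0)=\kappa/\sqrt2-1 .
$$

The zero gain is distribution-free stabilizing exactly when $\kappa<\sqrt2$. The numerical-range bound certifies only $\kappa<1$.

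The effect on the design can be arbitrarily large. Take $\kappa=2$, $Q=I$, and $R=\lambda I$, and choose $c>0$ such that $\bar\alpha(K)>0$ for $\|K\|_F\le c$. Fix any weak neighborhood of the uniform distribution. By Remark 1, for each large $N$ it contains a positive density for which every $K\in\hat{\mathcal S}_N^\mu$ has $\|K\|_F>c$. The estimate in the proof of [1, Lemma 14] bounds the true cost of every such gain by

$$
\mathcal J^\mu(K)\ge\frac{\lambda\|K\|_F^2}{2\max_\Xi\|A\|+2\|K\|_F}\ge\frac{\lambda c^2}{2\max_\Xi\|A\|+2c}.
$$

In contrast, $\mathcal J^\mu(0)$ is finite and independent of $\lambda$. As $\lambda\to\infty$, every gain admitted by the surrogate is suboptimal by an unbounded factor.

### C. One Parameter or Independent Parameters

Let $\Xi=[-1,1]$ and $K=0$, and consider

$$
\begin{aligned}
\dot x_1&=-x_1+16(\xi^2x_2-\xi x_3),&\dot x_2&=-x_2+x_4,&\dot x_3&=-x_3+\xi x_4,\\
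\dot x_4&=-x_4+\xi x_5-\xi^2x_6,&\dot x_5&=-x_5+\xi^2x_1,&\dot x_6&=-x_6+\xi x_1 .
\end{aligned}
$$

In a surrogate or a frame, $\xi$ and $\xi^2$ are replaced by symmetric matrices $X_1$ and $X_2$. Elimination shows that $s\ne-1$ is an eigenvalue exactly when $(s+1)^4$ is an eigenvalue of

$$
16(X_2-X_1^2)(X_1X_2-X_2X_1). \tag{14}
$$

For a one-parameter surrogate, $X_2-X_1^2=ee^\top$ for a real vector $e$, because multiplication by $\xi$ maps $\Pi_{N-1}$ into $\Pi_N$. The second factor in (14) is skew-symmetric, so (14) is nilpotent. All surrogate eigenvalues equal $-1$, for every order and distribution.

Now take

$$
X_1=\tfrac12\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad X_2=\operatorname{diag}(1,\tfrac12).
$$

These come from the positive semidefinite weights $(X_2\pm X_1)/2$ at $\xi=\pm1$ and $I-X_2$ at $\xi=0$, which split into a frame. The matrix (14) has eigenvalues $\pm\mathrm i\sqrt3$. Hence

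$$
\bar\alpha(0)\ge3^{1/8}\cos(\pi/8)-1>0.05 .
$$

Statement (d) of Theorem 3 holds while (a) fails, so the hypothesis $n_\xi\ge2$ cannot be removed.

Finally, add a second parameter in $[-1,1]$ that does not enter the plant. Under a product distribution, the surrogate splits into one-parameter surrogates, and its eigenvalues remain at $-1$. Necessity therefore also fails within the class of independent parameters. By Theorem 1, however, some positive joint density makes the surrogate unstable.

## VI. Conclusions

For two or more possibly dependent parameters, the gains that stabilize total-degree polynomial chaos surrogates uniformly over orders and distributions are exactly the S-variable gains of finite degree. This justifies the S-variable initialization of policy optimization and gives an exact meaning to the conservatism of that LMI hierarchy. For analytic plants, the same gains have exponentially accurate surrogate costs. Three questions remain open here: the exact region for one parameter or independent parameters, a bound on the degree $k$, and whether the distribution in Theorem 2, statement 2, can be chosen to have a density.

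## Appendix I. Supporting Lemma for Theorems 1 and 2

The following is a special case of the description of the ideal of a star configuration [14]. A direct proof is included.

**Lemma 3.** Let $\ell_{jl}$, $1\le j\le r$, $1\le l\le m$, be affine functions of $(\xi_1,\xi_2)$ whose zero lines are pairwise nonparallel, with no three concurrent. Put $f_j=\prod_l\ell_{jl}$ and $q_j=\prod_{i\ne j}f_i$. Then $q_1,\dots,q_r$ form a basis of the polynomials in $\Pi_{(r-1)m}$ that vanish on $\bigcup_{i\ne j}\{f_i=f_j=0\}\subset\mathbb R^{n_\xi}$.

*Proof.* Each $q_j$ vanishes on this union. On the hyperplane $\ell_{jl}=0$, all $q_i$ with $i\neq j$ vanish, while $q_j$ is a product of $(r-1)m$ affine factors with distinct zero sets. In particular, the $q_j$ are independent.

Let $q\in\Pi_{(r-1)m}$ vanish on the union. Its restriction to $\ell_{jl}=0$ is divisible by that of $q_j$. Comparing degrees gives $q=c_{jl}q_j$ there, for a constant $c_{jl}$. The hyperplanes $\ell_{jl}=0$ and $\ell_{jl'}=0$ meet at points where $q_j\ne0$, so $c_{jl}=c_j$ does not depend on $l$. Then $q-\sum_jc_jq_j$ vanishes on $rm$ distinct hyperplanes and has degree less than $rm$. It is therefore zero. ∎

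## Appendix II. Supporting Lemmas for Theorem 3

The first lemma combines the pointwise multipliers into one polynomial.

**Lemma 4.** If $\bar\alpha(K)<0$, there are $k\ge1$, $\epsilon>0$, and a real matrix polynomial $Z$ of degree at most $2k-1$ such that

$$
\mathrm{He}\{Z(\mathrm i\omega)(\mathrm i\omega I-A_c(K,\xi))\}\succeq\epsilon(1+\omega^2)^kI\qquad\text{for all }\omega\in\mathbb R,\ \xi\in\Xi. \tag{15}
$$

*Proof.* On the circle $\mathrm i\mathbb R\cup\{\infty\}$, let $\tilde M(s,\xi)=(sI-A_c)/(s+1)$, with $\tilde M(\infty,\xi)=I$. At each $s$, some $\tilde Z$ satisfies $\mathrm{He}\{\tilde Z\tilde M(s,\xi)\}\succ0$ on $\Xi$. This condition is convex in $\tilde Z$ and open in $s$, so a partition of unity gives a continuous solution $\tilde Z(s)$. Since $A_c$ is real, averaging with $\overline{\tilde Z(\bar s)}$ makes the solution conjugate-symmetric.

By compactness, the inequality has a uniform margin. It therefore also holds, with some margin $\epsilon$, for a Fejér mean

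$$
\hat Z(s)=\sum_{|j|<k}C_j\Big(\frac{1-s}{1+s}\Big)^j,
$$

whose coefficients $C_j$ are real. The polynomial $Z(s)=(1-s)(1-s^2)^{k-1}\hat Z(s)$ satisfies $Z(s)(sI-A_c)=(1-s^2)^k\hat Z\tilde M$, which gives (15). ∎

The second lemma is a polynomial form of the classical canonical factorization of sectorial matrix functions [12].

**Lemma 5.** In the setting of Lemma 4, $Z(s)=H(-s)^\top G(s)$ for real matrix polynomials $H$ and $G$. Here $H$ is monic of degree $k$, all solutions of $H(d/dt)y=0$ decay, and $\deg G\le k-1$.

*Proof.* Fix $\xi_0\in\Xi$. The matrix $A_0=A_c(K,\xi_0)$ is Hurwitz. By (15), the polynomial

$$
\Psi(s)=(-sI-A_0^\top)Z(-s)^\top
$$

satisfies $\mathrm{He}\{\Psi(\mathrm i\omega)\}\succeq\epsilon(1+\omega^2)^kI$. Along the segment from $\Psi$ to $(1-s^2)^kI$, the coefficient of $s^{2k}$ stays invertible and the determinant has no imaginary zeros. Hence $\det\Psi$ has exactly $kn_x$ zeros in the open left half-plane. The space $\mathcal Y$ of real solutions of $\Psi(d/dt)y=0$ that decay as $t\to\infty$ thus has dimension $kn_x$.

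Suppose that $y\in\mathcal Y$ and $y(0)=\dots=y^{(k-1)}(0)=0$. Extend $y$ by zero to $t<0$, and let $\tilde y$ be its Fourier transform. Integration by parts and Plancherel's theorem give

$$
0=\int_0^\infty y^\top\Psi(d/dt)y\,dt=\frac1{4\pi}\int_{\mathbb R}\tilde y^*\,\mathrm{He}\{\Psi(\mathrm i\omega)\}\,\tilde y\,d\omega,
$$

so $y=0$. The map $y\mapsto(y(0),\dots,y^{(k-1)}(0))$ is therefore a bijection from $\mathcal Y$ to $\mathbb R^{kn_x}$. In particular, $y^{(k)}(0)$ is a linear function of these values. By time invariance, $\mathcal Y$ is the solution space of $H(d/dt)y=0$ for a real monic $H$ of degree $k$.

For $y\in\mathcal Y$, the function $v=Z(-d/dt)^\top y$ decays and satisfies $\dot v=-A_0^\top v$, so $v=0$. Divide to obtain

$$
Z(-s)^\top=G(-s)^\top H(s)+D(s),\qquad \deg D<k,\quad \deg G\le k-1 .
$$

Then $D(d/dt)$ annihilates $\mathcal Y$. Since the initial values are arbitrary, $D=0$. ∎
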